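\documentclass[12pt,fleqn,leqno]{article}
\usepackage{amsmath,amssymb,enumerate}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{rem}[thm]{Remark}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newcommand{\bewend}{\hspace*{2mm}\rule{3mm}{3mm}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\BE}{\mathbb{E}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\Id}{\mathrm{I}_d}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bw}{\mathbf{w}}

\begin{document}

\begin{center}
{\LARGE\sc Strictly unbiased tests for normality in any dimension: six observations are necessary and sufficient\\}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\vspace*{3mm}

{\small
\noindent {\bf Abstract.} We study possibly randomized tests for $d$-variate normality, with unknown mean and covariance matrix, against all other absolutely continuous distributions. For each $d$, we prove that an unbiased test based on at most five observations has constant power, whereas six observations admit an explicit strictly unbiased test. The latter comes from a cubic partial differential equation for the moment generating function, and it needs no moment assumption. An affine invariant strictly unbiased test exists if $n \ge \max(6,d+4)$. This bound is optimal for $d \le 2$, and it is within two observations of the optimum for each $d$. The Henze--Visagie test with parameter $\gamma>2$ turns out to be biased for all large $n$. We show that it can be replaced by an affine invariant test that is strictly unbiased for each $n \ge \max(6,d+4)$, consistent against each absolutely continuous alternative, and asymptotically equivalent to the original test under contiguous alternatives. The same holds for the BHEP tests.

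\vspace*{2mm}

\noindent {\it Keywords.} Unbiased test; test for multivariate normality; moment generating function; affine invariance; multivariate skewness; weighted $L^2$-statistic

\vspace*{1mm}

\noindent 2020 AMS classification: 62H15, 62G10, 62E10.
}

\section{Introduction}\label{secintro}

Whoever applies an omnibus test for normality expects it to reject a non-normal population more often than a normal one. This requirement, called unbiasedness, concerns the sample size at hand, and it does not follow from consistency. The many available tests for multivariate normality are surveyed in \cite{Hen2002} and \cite{EH2020}. Their null distributions are by now well understood, see \cite{EEHOR2026} and \cite{SI2026} for recent asymptotic and exact results. Their power, however, has mainly been studied by limit theorems and by simulation. We are not aware of a result that says for which sample sizes a nontrivial unbiased test for normality exists, or how much power such a test has to give up. The present paper addresses both questions.

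To fix notation, let ${\cal P}_d$ be the class of absolutely continuous distributions on $\RR^d$, and let ${\cal N}_d \subset {\cal P}_d$ consist of the non-degenerate normal distributions $\mathrm{N}_d(\mu,\Sigma)$. Given independent and identically distributed (i.i.d.) random vectors $X,X_1,\ldots,X_n$ with distribution $P \in {\cal P}_d$, the problem is to test
\[
H_0: P \in {\cal N}_d \quad \text{against} \quad P \in {\cal P}_d \setminus {\cal N}_d
\]
on the basis of $X_1,\ldots,X_n$. A {\em test} is a measurable function $\phi:(\RR^d)^n \to [0,1]$, so that randomization is allowed. Fix $\alpha \in (0,1)$. The test $\phi$ is {\em unbiased} at level $\alpha$ if $\BE_P \phi \le \alpha$ for each $P \in {\cal N}_d$ and $\BE_P \phi \ge \alpha$ for each $P \in {\cal P}_d \setminus {\cal N}_d$. It is {\em strictly unbiased} if the last inequality is always strict. Since each normal law is a limit in total variation of non-normal laws, an unbiased test satisfies $\BE_P\phi = \alpha$ on ${\cal N}_d$. Averaging a test over all permutations of its arguments makes it {\em symmetric} and does not change its power.

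A statistic is {\em affine invariant} if it is unchanged when the same nonsingular affine map is applied to all observations. For $n \ge d+1$, such statistics are usually built from the scaled residuals
\[
Y_{n,j} = S_n^{-1/2}(X_j - \overline{X}_n), \qquad j=1,\ldots,n,
\]
where $\overline{X}_n$ is the sample mean and $S_n = n^{-1}\sum_{j=1}^n (X_j-\overline{X}_n)(X_j-\overline{X}_n)^\top$. Our starting point is the statistic of Henze and Visagie \cite{HV2020}. They observed that the moment generating function (MGF) of $\mathrm{N}_d(0,\Id)$ is characterized by the equation $m'(t) = t\,m(t)$, where $m'$ is the gradient, and they reject $H_0$ for large values of
\begin{equation}\label{defT}
T_{n,\gamma} = n \int_{\RR^d} \|M_n'(t) - tM_n(t)\|^2 \, \e^{-\gamma \|t\|^2} \dd t, \qquad M_n(t) = \frac{1}{n}\sum_{j=1}^n \e^{t^\top Y_{n,j}}.
\end{equation}

The idea of this paper is to eliminate the unknown parameters from that equation instead of estimating them. For $\mathrm{N}_d(\mu,\Sigma)$ the equation reads $m'(t) = (\mu + \Sigma t)\,m(t)$. Dividing by $m$ and differentiating twice, we get
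\begin{equation}\label{cubic}
m(t)^3 \, \nabla^3 \log m(t) = 0, \qquad t \in \RR^d,
\end{equation}
where $\nabla^3$ is the tensor of third derivatives. The left-hand side is a cubic form in $m$ and its derivatives. It can therefore be estimated without bias from three observations, and its squared norm from six. It turns out that six is the exact threshold for all tests, whether or not they are based on the MGF. Putting
\[
n_d = \max(6,d+4),
\]
our results are as follows.
\begin{enumerate}
\item[a)] If $n \le 5$, then, in each dimension, every unbiased test has power $\alpha$ against every alternative (Theorem \ref{thmfive}).
\item[b)] If $n \ge 6$, there is an explicit strictly unbiased test in each dimension. If $n \ge n_d$, there is an explicit one that is affine invariant (Corollary \ref{corexist}).
\item[c)] For $\gamma>2$, the test based on $T_{n,\gamma}$ is biased for all large $n$ (Theorem \ref{thmbias}). There is an affine invariant test that is strictly unbiased for each $n \ge n_d$, consistent against each alternative in ${\cal P}_d$, and asymptotically equivalent to it under contiguous alternatives. This extends to a general class of weighted $L^2$-statistics (Theorem \ref{thmequiv}).
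\end{enumerate}

The closest earlier work concerns a problem of Kolmogorov. Zinger \cite{Zin1956} proved that, for $d=1$ and $n \ge 6$, the distribution of the scaled residuals characterizes normality. Zinger and Linnik \cite{ZL1964} showed that the values of their density at three suitable points suffice, see also Section 13.5 of \cite{KLR1973}. From this line of work we take the device of splitting six observations into two triples so as to produce the integral of a square. Equation (\ref{cubic}) is classical in characterizations of normality by constant regression of a sample cumulant on the sample mean, see \cite{LL1964}. Lehmann \cite{Leh1951} obtained unbiased nonparametric tests from nonnegative functionals that have an unbiased estimator. For a simple hypothesis, it is known that the Kolmogorov--Smirnov test can be biased \cite{Mas1950}, and that the chi-square test with equiprobable cells is unbiased \cite{CS1975}. To our knowledge, the impossibility result a), the moment inequalities behind b), and the results in c) are new.

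The paper is organized as follows. Section \ref{secfive} treats samples of size at most five, and Section \ref{secsix} constructs the strictly unbiased tests. Section \ref{secbias} establishes the bias of $T_{n,\gamma}$, which is removed in Section \ref{secequiv}. Section \ref{secconc} concludes, and three auxiliary propositions are proved in Section \ref{secapp}.

\section{The case $n \le 5$}\label{secfive}

In this section we show that unbiasedness forces a test based on at most five observations to be useless. No invariance or smoothness of the test is assumed.

\begin{thm}\label{thmfive}
Let $d \ge 1$ and $n \le 5$. If $\phi$ is unbiased at level $\alpha$, then $\BE_P \phi = \alpha$ for each $P \in {\cal P}_d$.
\end{thm}

\noindent {\sc Proof.} A test may ignore some observations, so we can assume that $n=5$ and that $\phi$ is symmetric. Put $h = \phi - \alpha$, and suppose that $h$ does not vanish almost everywhere. We will extract from $h$ a polynomial whose existence contradicts Proposition \ref{propalg}.

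Let $\varphi_\Sigma$ be the density of $\mathrm{N}_d(0,\Sigma)$. For $x = (x_1,\ldots,x_5) \in (\RR^d)^5$, put
\[
u_{\mu,\Sigma}(x) = \int h(y_1,\ldots,y_5) \prod_{j=1}^5 \varphi_\Sigma(y_j - \mu - x_j) \dd y_1 \cdots \dd y_5 .
\]
This function is smooth in $(x,\mu,\Sigma)$. Up to a positive analytic factor and a linear change of $x$, it is the MGF of the nonzero signed measure with density $h$ with respect to $\mathrm{N}_d(\mu,\Sigma)^{\otimes 5}$. Hence it is real analytic in $x$ and not identically zero. Let $r$ be the minimum, over all $\mu$ and all positive definite $\Sigma$, of its order of vanishing at $x=0$. Since $\BE_P h = 0$ on ${\cal N}_d$, we have $r \ge 1$. An affine change of the sample space preserves unbiasedness, so we may assume that the minimum is attained at $(\mu,\Sigma) = (0,\Id)$. Writing $u = u_{0,\Id}$, we then have
\begin{equation}\label{taylor}
u(x) = g(x) + O(\|x\|^{r+1}), \qquad x \to 0,
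\end{equation}
where $g \neq 0$ is a homogeneous polynomial of degree $r$ that is symmetric in $x_1,\ldots,x_5$.

For $a \in \RR^d$, and with $\nabla_j$ denoting the gradient with respect to $x_j$, let
\begin{equation}\label{defops}
D_a = \sum_j a^\top \nabla_j, \qquad \Lambda_a = \sum_j (a^\top \nabla_j)^2 .
\end{equation}
The definition of $u_{\mu,\Sigma}$ and the heat equation give
\[
\frac{\partial}{\partial s}\, u_{sa,\Id}\Big|_{s=0} = D_a u, \qquad \frac{\partial}{\partial s}\, u_{0,\Id + s aa^\top}\Big|_{s=0} = \frac12 \, \Lambda_a u .
\]
By the minimality of $r$, all $x$-derivatives of $u_{\mu,\Sigma}$ of order less than $r$ vanish at $x=0$, identically in $(\mu,\Sigma)$. The same is thus true of $D_au$ and $\Lambda_a u$. The Taylor terms of these two functions of degree $r-1$ and $r-2$, respectively, are $D_ag$ and $\Lambda_ag$. Therefore
\begin{equation}\label{killed}
D_a g = \Lambda_a g = 0, \qquad a \in \RR^d .
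\end{equation}

Next, let $\nu$ be a {\em signed} measure on $\RR^d$ with finite support and total mass one. For $\varepsilon>0$, put
\[
q_\varepsilon(y) = \int \varphi_{\Id}(y - \varepsilon z) \, \nu(\mathrm{d} z) = \varphi_{\Id}(y) \int \e^{\varepsilon z^\top y - \varepsilon^2\|z\|^2/2} \, \nu(\mathrm{d} z).
\]
The function $q_\varepsilon$ integrates to one, and its $L^1$-norm is bounded in $\varepsilon$. There is some $\eta>0$ such that the last integral is at least $1/2$ whenever $\varepsilon \le \eta$ and $\|y\| \le \eta/\varepsilon$. By the Gaussian tail bound, the negative part of $q_\varepsilon$ has integral $O(\varepsilon^{r+1})$. Hence the normalized positive part of $q_\varepsilon$ is the density of some $P_\varepsilon \in {\cal P}_d$, and it differs from $q_\varepsilon$ by $O(\varepsilon^{r+1})$ in $L^1$. Since $h$ is bounded, unbiasedness and (\ref{taylor}) yield
\[
0 \le \BE_{P_\varepsilon} h = \int u(\varepsilon x) \, \nu^{\otimes 5}(\mathrm{d} x) + O(\varepsilon^{r+1}) = \varepsilon^r \int g \dd \nu^{\otimes 5} + O(\varepsilon^{r+1}).
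\]
It follows that $\int g \dd \nu^{\otimes 5} \ge 0$ for each such $\nu$. Together with (\ref{killed}), Proposition \ref{propalg} now gives $g=0$, which is a contradiction. \bewend

\section{Strictly unbiased tests for $n \ge 6$}\label{secsix}

We now construct bounded statistics whose expectation is zero under $H_0$ and positive otherwise. For a triple $\bx = (x_1,x_2,x_3)$ of points of $\RR^d$ with mean $\overline{\bx}$, let
\[
\tau(\bx) = \sum_{j=1}^3 (x_j - \overline{\bx})^{\otimes 3}.
\]
Tensors carry the Euclidean inner product, so that $\langle y^{\otimes 3}, z^{\otimes 3} \rangle = (y^\top z)^3$. Put $\bX = (X_1,X_2,X_3)$ and $\bX' = (X_4,X_5,X_6)$. To avoid moment assumptions, we use the damped MGF
\[
m_s(t) = \BE_P \exp\left(t^\top X - s\|X\|^2\right), \qquad s>0, \ t \in \RR^d,
\]
which is always finite. The distribution with density $\exp(t^\top x - s\|x\|^2)/m_s(t)$ with respect to $P$ has the third cumulant tensor $\nabla^3 \log m_s(t)$. Since $\frac32 \tau$ is the usual unbiased estimator of this tensor from three observations, we have
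\begin{equation}\label{tauid}
\BE_P \Big[ \tau(\bX) \prod_{j=1}^3 \e^{t^\top X_j - s\|X_j\|^2} \Big] = \frac23 \, m_s(t)^3 \, \nabla^3 \log m_s(t).
\end{equation}
Moreover, for each fixed $s>0$,
\begin{equation}\label{char}
\nabla^3 \log m_s \equiv 0 \quad \Longleftrightarrow \quad P \in {\cal N}_d .
\end{equation}
Indeed, the left-hand side holds if and only if $\e^{-s\|x\|^2}P(\mathrm{d} x)$ is a multiple of a normal distribution, which is non-degenerate by absolute continuity. This means that $P$ has a density whose logarithm is a polynomial of degree at most two.

Our first statistic is
\begin{equation}\label{defU}
U_n = \frac{\langle \tau(\bX), \tau(\bX') \rangle}{(\tr \, S_n)^3}, \qquad n \ge 6 .
\end{equation}
It is invariant under translations, orthogonal maps and changes of scale.

\begin{thm}\label{thmU}
Let $d \ge 1$ and $n \ge 6$. Then $|U_n| \le n^3$, and there is a constant $C_{n,d}>0$ such that, for each $P \in {\cal P}_d$,
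\[
\BE_P U_n = C_{n,d} \int_0^\infty \!\! \int_{\RR^d} \big\| \nabla^3 \log m_s(t) \big\|^2 \, m_s(t)^n \, s^{2-d/2} \, \e^{-n\|t\|^2/(4s)} \dd t \dd s .
\]
In particular, $\BE_P U_n \ge 0$, with equality if and only if $P \in {\cal N}_d$.
\end{thm}

\noindent {\sc Proof.} We have $\|\tau(\bX)\| \le (\sum_{j=1}^3 \|X_j - \overline{\bX}\|^2)^{3/2} \le (n \, \tr \, S_n)^{3/2}$, and likewise for $\bX'$. This gives the bound for $U_n$. From
\begin{equation}\label{gaussint}
\int_{\RR^d} \prod_{j=1}^n \e^{-s\|X_j-b\|^2} \dd b = \Big(\frac{\pi}{ns}\Big)^{d/2} \e^{-sn \, \tr \, S_n}
\end{equation}
we see that $(\tr \, S_n)^{-3}$ is a positive constant times
\[
\int_0^\infty \!\! \int_{\RR^d} s^{2+d/2} \prod_{j=1}^n \e^{-s\|X_j-b\|^2} \dd b \dd s .
\]
Insert this into (\ref{defU}). Fubini's theorem applies, since $\|\tau(\bX)\| \, \|\tau(\bX')\| (\tr \, S_n)^{-3}$ is bounded. By independence, $\BE_P U_n$ is a positive constant times
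\[
\int_0^\infty \!\! \int_{\RR^d} \Big\| \BE_P \Big[ \tau(\bX) \prod_{j=1}^3 \e^{-s\|X_j-b\|^2} \Big] \Big\|^2 \Big( \BE_P \, \e^{-s\|X-b\|^2} \Big)^{n-6} s^{2+d/2} \dd b \dd s .
\]
The substitution $t = 2sb$ and (\ref{tauid}) give the formula. Its integrand is continuous and nonnegative, so the last assertion follows from (\ref{char}). \bewend

\begin{rem}
Let $d=1$ and $n=6$, and put $\widehat{\mu}_r = \frac16 \sum_{j=1}^6 Y_{6,j}^r$. The symmetrized numerator of $U_6$ is $4/9$ times Tukey's unbiased estimator of the squared third cumulant, see \cite{Tuk1950}. In terms of the centred power sums $p_r = \sum_{j=1}^6 (X_j - \overline{X}_6)^r$, this estimator is $(368p_3^2 + 726p_4p_2 - 1020p_6 - 114p_2^3)/720$. Thus Theorem \ref{thmU} says that
\[
\BE_P \left[ 184 \, \widehat{\mu}_3^{\,2} + 363 \, \widehat{\mu}_4 - 85 \, \widehat{\mu}_6 \right] \ \ge \ 342
\]
for each $P \in {\cal P}_1$, with equality if and only if $P$ is normal. The inequality is strict even if $P$ is non-normal and shares any given number of moments with a normal law.
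\end{rem}

For $d \ge 2$, the statistic $U_n$ is not affine invariant. The analogue of its integral representation for scaled residuals contains a power of $\det S_n$, and we cancel this power by a suitable weight. Let $n \ge n_d$, and put $\bX'' = (X_7,\ldots,X_{n_d})$, which is empty if $d \le 2$. Write $\bY,\bY',\bY''$ for the tuples of scaled residuals $Y_{n,j}$ that correspond to $\bX,\bX',\bX''$. For a triple $\bx$ and a tuple $\bw$ of $n_d-6$ points, let
\[
v(\bx,\bw) = \det \sum_z (z - \overline{z})(z - \overline{z})^\top ,
\]
where $z$ runs through the $n_d-3$ points of $(\bx,\bw)$, and $\overline{z}$ is their mean. As $n_d - 3 \ge d+1$, we have $v(\bX,\bX'')>0$ almost surely. Notice that $v(\bx,\bw)$ depends on $\bx$ only through
\[
\sigma(\bx) = \Big( \sum_{j=1}^3 x_j, \ \sum_{j=1}^3 x_jx_j^\top \Big).
\]
Fix an integer $k \ge d$, put
\[
\kappa(y,z) = (k+1)\,(y^\top z)^3 + 3 \, y^\top z \, \|y\|^2 \|z\|^2, \qquad y,z \in \RR^d,
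\]
and define
\begin{equation}\label{defV}
V_n = \big\{ v(\bY,\bY'') \, v(\bY',\bY'') \big\}^{k/4} \sum_{i=1}^3 \sum_{j=4}^6 \kappa\big(Y_{n,i} - \overline{\bY}, \, Y_{n,j} - \overline{\bY'}\big).
\end{equation}
The scaled residuals are bounded, and an affine map of the data only multiplies them by a common orthogonal matrix. Hence $V_n$ is bounded and affine invariant.

\begin{thm}\label{thmV}
Let $n \ge n_d$ and $P \in {\cal P}_d$. Then $\BE_P V_n \ge 0$, with equality if and only if $P \in {\cal N}_d$.
\end{thm}

\noindent {\sc Proof.} Let $\Gamma$ be a $(d \times k)$-matrix with i.i.d. standard normal entries. Then $y^\top \Gamma \Gamma^\top z$ is a sum of $k$ i.i.d. products of two jointly normal variables. With $\rho = y^\top z$ and $\omega = \|y\|^2\|z\|^2$, each product has the first three cumulants $\rho$, $\omega + \rho^2$ and $6\omega\rho + 2\rho^3$. Consequently,
\begin{equation}\label{wishart}
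\BE \big(y^\top \Gamma \Gamma^\top z\big)^3 = k(k+2) \, \kappa(y,z).
\end{equation}
For $\Xi \in \RR^{d \times k}$ and $b \in \RR^k$, put $e_{\Xi,b}(x) = \exp(-\|\Xi^\top x - b\|^2)$, and let $\Xi^\top \bx$ be the triple with entries $\Xi^\top x_j \in \RR^k$. We claim that $V_n$ is a positive constant times
\begin{equation}\label{repV}
\big\{ v(\bX,\bX'') \, v(\bX',\bX'') \big\}^{k/4} \iint \big\langle \tau(\Xi^\top \bX), \tau(\Xi^\top \bX') \big\rangle \prod_{j=1}^n e_{\Xi,b}(X_j) \dd b \dd \Xi .
\end{equation}
As in (\ref{gaussint}), the integral of the product over $b$ is a constant times $\exp(-n \, \tr (\Xi^\top S_n \Xi))$. Now substitute $\Xi = (2n)^{-1/2} S_n^{-1/2} \Gamma$ and use (\ref{wishart}). The double integral becomes a positive constant times $(\det S_n)^{-k/2}$ times the double sum in (\ref{defV}). Since $v(\bY,\bY'') = v(\bX,\bX'')/\det S_n$, and likewise for $\bY'$, the claim follows.

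The same substitution shows that (\ref{repV}) stays bounded if the inner product is replaced by the product of the norms. We may thus apply Fubini's theorem. Given $X_7,\ldots,X_n$, the triples $\bX$ and $\bX'$ are i.i.d. Hence $\BE_P V_n$ is a positive constant times
\begin{equation}\label{EV}
\iint \BE_P \Big[ \big\| \Psi(\Xi,b,\bX'') \big\|^2 \prod_{j=7}^n e_{\Xi,b}(X_j) \Big] \dd b \dd \Xi \ \ge \ 0,
\end{equation}
where
\[
\Psi(\Xi,b,\bw) = \BE_P \Big[ v(\bX,\bw)^{k/4} \, \tau(\Xi^\top \bX) \prod_{j=1}^3 e_{\Xi,b}(X_j) \Big].
\]
As $k \ge d$, almost every $\Xi$ has rank $d$. On the set of such matrices, $\Psi$ is finite and continuous in $(\Xi,b)$, by dominated convergence.

Suppose that $P$ is normal. The reflection $x_j \mapsto 2\overline{\bx} - x_j$, $j=1,2,3$, preserves Lebesgue measure and $\sigma(\bx)$. It thus preserves the density of $\bX$, the factor $v$ and the product in $\Psi$, while it changes the sign of $\tau$. So $\Psi=0$ and $\BE_P V_n = 0$.

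Conversely, suppose that (\ref{EV}) vanishes. Then there is some $\bw$ such that $v(\bX,\bw)>0$ almost surely and $\Psi(\Xi,b,\bw)=0$ for each $b$ and each $\Xi$ of rank $d$. We have $\tau(\Xi^\top \bx) = (\Xi^\top)^{\otimes 3} \tau(\bx)$, and $\Xi^\top$ is injective. Putting $\Theta = \Xi\Xi^\top$ and $t = 2\Xi b$, we obtain
\[
\BE_P \Big[ v(\bX,\bw)^{k/4} \, \tau(\bX) \exp\Big( \sum_{j=1}^3 \big(t^\top X_j - X_j^\top \Theta X_j\big) \Big) \Big] = 0
\]
for each $t \in \RR^d$ and each positive definite $\Theta$. Therefore the finite tensor-valued measure
\[
A \ \mapsto \ \BE_P \Big[ v(\bX,\bw)^{k/4} \, \tau(\bX) \exp\Big( - \sum_{j=1}^3 \|X_j\|^2 \Big) \, {\bf 1}\{\sigma(\bX) \in A\} \Big]
\]
has an MGF that vanishes near the origin, and so it is zero. Both $v(\bX,\bw)^{-k/4}$ and $\exp(t^\top \sum_{j=1}^3 X_j)$ are functions of $\sigma(\bX)$. Integrating their product against this measure, we find that the left-hand side of (\ref{tauid}) vanishes for $s=1$ and each $t$. By (\ref{char}), $P$ is normal. \bewend

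\begin{cor}\label{corexist}
Let $d \ge 1$ and $\alpha \in (0,1)$.
\begin{enumerate}
\item[a)] A strictly unbiased level-$\alpha$ test of $H_0$ exists if and only if $n \ge 6$.
\item[b)] An affine invariant one exists if $n \ge \max(6,d+4)$, and there is none if $n < \max(6,d+2)$.
\end{enumerate}
\end{cor}

\noindent {\sc Proof.} By Theorems \ref{thmU} and \ref{thmV}, the functions $\alpha + \varepsilon U_n$ and $\alpha + \varepsilon V_n$ are strictly unbiased tests if $\varepsilon>0$ is so small that they take values in $[0,1]$. Theorem \ref{thmfive} excludes $n \le 5$. If $n \le d+1$, any two affinely independent samples are affine images of each other, so an affine invariant test is almost everywhere constant. \bewend

\begin{rem}
We have $n^{-2}\sum_{i,j=1}^n \kappa(Y_{n,i},Y_{n,j}) = (k+1)\,b_{1,d} + 3\,\widetilde{b}_{1,d}$, where $b_{1,d}$ and $\widetilde{b}_{1,d}$ are the skewness measures of Mardia \cite{Mar1970} and of M\'ori, Rohatgi and Sz\'ekely \cite{MRS1993}. For $k=5$, which is allowed if $d \le 5$, this is three times the statistic $2b_{1,d} + \widetilde{b}_{1,d}$ that arises in \cite{HV2020} as the rescaled limit of $T_{n,\gamma}$ for $\gamma \to \infty$. The population versions of these skewness measures vanish for each centrally symmetric law with finite third moments. In contrast, $\BE_P V_n$ vanishes only for normal laws.
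\end{rem}

\section{The bias of $T_{n,\gamma}$}\label{secbias}

For $\gamma>2$, the statistic $T_{n,\gamma}$ has a continuous limit null distribution \cite{HV2020}. We show that the resulting test is biased against truncated normal distributions. Let $\PP_0$ and $\BE_0$ refer to sampling from $\mathrm{N}_d(0,\Id)$, and let $Q_R$ be this distribution conditioned on the ball $\{\|x\| \le R\}$.

\begin{thm}\label{thmbias}
Let $\gamma>2$, and let $c_n$ converge to the $(1-\alpha)$-quantile of the limit null distribution of $T_{n,\gamma}$. For each sufficiently large $n$, there is some $R$ such that
\[
\PP_{Q_R}(T_{n,\gamma}>c_n) \ < \ \PP_0(T_{n,\gamma}>c_n).
\]
\end{thm}

\noindent {\sc Proof.} Suppose that $\rho = \|Y_{n,1}\| \ge \sqrt{n/2}$, and let $\|t - Y_{n,1}/\rho\| \le 1/2$. Then $t^\top Y_{n,1} \ge \rho/2$ and $\|t\| \le 3/2$. Since $(y-a)\e^y \ge -\e^{a-1}$ for all real $y$ and $a$, we have, for large $n$,
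\begin{align*}
t^\top \big(M_n'(t) - tM_n(t)\big) &= \frac1n \sum_{j=1}^n \big(t^\top Y_{n,j} - \|t\|^2\big) \e^{t^\top Y_{n,j}} \\
&\ge \frac1n \Big(\frac{\rho}{2} - \frac94\Big) \e^{\rho/2} - \e^{5/4} \ \ge \ 1 .
\end{align*}
Restricting the integral in (\ref{defT}) to these $t$, we see that $T_{n,\gamma}/n$ is at least a positive constant that depends only on $d$ and $\gamma$. Thus, for large $n$, the inequality $\|Y_{n,1}\|^2 \ge n/2$ implies $T_{n,\gamma}>c_n$. Fix such an $n \ge 3$, so large that also $\PP_0(T_{n,\gamma}>c_n)<1$.

With $a = X_1/\|X_1\|$, we have $\|Y_{n,1}\|^2 \ge (a^\top(X_1 - \overline{X}_n))^2/(a^\top S_n a)$. If $X_2,\ldots,X_n$ are fixed and $\|X_1\| \to \infty$, the right-hand side tends to $n-1$. Hence $\PP_0(T_{n,\gamma} \le c_n \mid \|X_1\|>R) \to 0$ as $R \to \infty$. For the event $A_R = \{\max_j \|X_j\|>R\}$, symmetry gives
\[
\PP_0(T_{n,\gamma} \le c_n \mid A_R) \ \le \ n \, \PP_0(T_{n,\gamma} \le c_n \mid \|X_1\|>R) \ \to \ 0 .
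\]
So, for large $R$, the conditional rejection probability given $A_R$ exceeds the unconditional one. The conditional rejection probability given the complement of $A_R$ must then be smaller than the unconditional one, and it equals $\PP_{Q_R}(T_{n,\gamma}>c_n)$. \bewend

\begin{rem}\label{remoutlier}
The proof reflects a general conflict. Let $\phi$ be symmetric and unbiased, and let $f$ be bounded with $\BE_0 f(X)=0$. The power of $\phi$ against the density $(1+\varepsilon f)\varphi_{\Id}$ is minimal at $\varepsilon=0$, and differentiation gives $\BE_0[\phi \, f(X_1)]=0$. Hence $\BE_0[\phi \mid X_1] = \alpha$ almost surely. An unbiased test thus cannot react, on average, to a single outlier in an otherwise normal sample.
\end{rem}

\section{Unbiasedness without loss of local power}\label{secequiv}

The tests of Corollary \ref{corexist} have very little power. We now show that exact unbiasedness is compatible with consistency and with the local asymptotic power of the usual weighted $L^2$-tests.

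Let $T_n = T_n(X_1,\ldots,X_n)$ be symmetric and affine invariant. Suppose that there are a separable Hilbert space ${\cal H}$ and a measurable map $Z:\RR^d \to {\cal H}$ with $0<\BE_0\|Z(X)\|^2<\infty$ such that, under $\PP_0$,
\begin{equation}\label{condA}
T_n = \Big\| \frac{1}{\sqrt{n}} \sum_{j=1}^n Z(X_j) \Big\|^2 + o_\PP(1),
\end{equation}
and
\begin{equation}\label{condB}
\BE_0 [Z(X) \, p(X)] = 0 \quad \text{for each polynomial $p$ of degree at most two.}
\end{equation}
By the central limit theorem in ${\cal H}$, the limit null distribution of $T_n$ is that of a nonzero sum of independent $\chi_1^2$-variables with nonnegative weights. Its distribution function is continuous and strictly increasing on $(0,\infty)$. Let $c$ be its $(1-\alpha)$-quantile, let $c_n \to c$, and put $\psi_n = {\bf 1}\{T_n>c_n\}$.

For $T_{n,\gamma}$ with $\gamma>2$, condition (\ref{condA}) is established in the proof of Theorem 2.1 of \cite{HV2020}. There, ${\cal H}$ is the space of $\RR^d$-valued functions that are square integrable with respect to $\e^{-\gamma\|t\|^2}\mathrm{d} t$, and
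\[
Z(x)(t) = \e^{t^\top x}(x-t) - \e^{\|t\|^2/2}\big(xx^\top t - t + x\big).
\]
For $p$ as in (\ref{condB}), Gaussian integration by parts shows that each of the two terms, multiplied by $p$, has the expectation $\e^{\|t\|^2/2}(\BE_0 \nabla p(X) + (\nabla^2 p) \, t)$. So (\ref{condB}) holds. The BHEP statistics with a fixed smoothing parameter satisfy both conditions as well, see \cite{HW1997}. In that case, $Z(\cdot)(t)$ is the function $\cos(t^\top x) + \sin(t^\top x)$ minus its projection onto the polynomials of degree at most two.

\begin{thm}\label{thmequiv}
Under {\rm (\ref{condA})} and {\rm (\ref{condB})}, there are symmetric, affine invariant tests $\phi_n$, $n \ge n_d$, with the following properties.
\begin{enumerate}
\item[a)] For each $n \ge n_d$, the test $\phi_n$ is strictly unbiased at level $\alpha$.
\item[b)] We have $\BE_{P_n}|\phi_n - \psi_n| \to 0$ whenever $(P_n^{\otimes n})$ is contiguous to $(Q^{\otimes n})$ for some $Q \in {\cal N}_d$.
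\item[c)] We have $\BE_P \phi_n \to 1$ for each $P \in {\cal P}_d \setminus {\cal N}_d$.
\end{enumerate}
\end{thm}

\noindent {\sc Proof.} The idea is to reduce the problem to a simple hypothesis on a multinomial distribution, in which the bias can be corrected by finitely many adjustments. Let $V$ be the statistic $V_{n_d}$ of (\ref{defV}), rescaled so that $|V| \le 1$, and put $\Delta(P) = \BE_P V$. By Theorem \ref{thmV}, this affine invariant functional is zero on ${\cal N}_d$ and positive elsewhere.

\vspace*{2mm}

\noindent {\em Step 1: Reduction to finitely many cells.} For a block $X_1,\ldots,X_K$ with $K \ge n_d$, write $S_K = C_KC_K^\top$, where $C_K$ is lower triangular with positive diagonal, and put
\begin{equation}\label{defR}
R_{K,j} = C_K^{-1}(X_j - \overline{X}_K), \quad j=1,\ldots,K, \qquad B_K = \frac{1}{\sqrt{K}} \sum_{j=1}^K Z(X_j).
\end{equation}
The vector $R_K = (R_{K,1},\ldots,R_{K,K})$ is invariant under the group ${\cal G}$ of affine maps whose matrix is lower triangular with positive diagonal. This group acts transitively on ${\cal N}_d$, so $R_K$ has the same distribution for all normal laws. By affine invariance, $V$ is a function of $R_K$.

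Fix an integer $\ell \ge 1$. By Proposition \ref{propblock} and approximation by simple functions, there are a block size $K$ and a function $J = J(R_K)$ with values in a finite set $\{1,\ldots,L\}$, $L \ge 2$, such that
\begin{equation}\label{approx}
\BE_0 \|B_K - z_J\|^2 \le \frac{1}{\ell}, \qquad \text{where } z_l = \BE_0[B_K \mid J=l].
\end{equation}
After refining the partition, we may assume that $V$ varies by at most $1/\ell$ on each cell $\{J=l\}$. Cells of $\PP_0$-probability zero are Lebesgue null sets and can be discarded. Thus $\pi_l = \PP_0(J=l)>0$ for each $l$. Let $p(P)$ be the vector of cell probabilities under $P$. Then $p(P) = \pi := (\pi_1,\ldots,\pi_L)$ on ${\cal N}_d$, and, for each $P \in {\cal P}_d$,
\begin{equation}\label{Deltabound}
\Delta(P) = \BE_P V - \BE_0 V \le \|p(P) - \pi\|_1 + \frac{2}{\ell}.
\end{equation}

\vspace*{2mm}

\noindent {\em Step 2: An unbiased test for fixed $\ell$.} Form $N = \lfloor n/K \rfloor$ disjoint blocks of size $K$. Let $N_l$ be the number of blocks with $J=l$, and put $\xi_N = N^{-1/2}(N_l - N\pi_l)_{l \le L}$. Consider the positive definite quadratic form
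\[
q_\ell(\xi) = \Big\| \sum_{l=1}^L \xi_l z_l \Big\|^2 + \frac{\|\xi\|^2}{\ell},
\]
and let $c^{(\ell)}$ be the $(1-\alpha)$-quantile of the limit null distribution of $q_\ell(\xi_N)$. Proposition \ref{propmult} provides functions $g_N$ with values in $[0,1]$ that converge uniformly to ${\bf 1}\{q_\ell>c^{(\ell)}\}$, such that
\[
\chi_{n,\ell} := g_N(\xi_N)
\]
is an unbiased level-$\alpha$ test of $H_0$ for all large $n$. This test is ${\cal G}$-invariant. By the last assertion of that proposition and (\ref{Deltabound}), its power tends to one uniformly on the set $\{P: \Delta(P) \ge 3/\ell\}$.

Since $\sum_l \pi_l z_l = 0$, the vector $\sum_l \xi_{N,l} z_l$ is $N^{-1/2}$ times the sum of $z_J$ over the blocks. Under $\PP_0$, the errors $B_K - z_J$ of the different blocks are independent and centred. Hence (\ref{approx}) yields
\[
\BE_0 \Big\| \frac{1}{\sqrt{NK}} \sum_{j=1}^{NK} Z(X_j) - \sum_{l=1}^L \xi_{N,l} z_l \Big\|^2 \le \frac{1}{\ell}.
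\]
Moreover, $\BE_0\|\xi_N\|^2 \le 1$, and the remaining $n - NK < K$ observations are negligible. From (\ref{condA}) we obtain
\[
\lim_{\ell \to \infty} \limsup_{n \to \infty} \, \PP_0\big( |q_\ell(\xi_N) - T_n|>\eta \big) = 0, \qquad \eta>0 .
\]
The limit distribution function of $T_n$ is continuous and strictly increasing at $c$. It follows first that $c^{(\ell)} \to c$, and then that
\[
\varepsilon_\ell := \limsup_{n \to \infty} \BE_0 |\chi_{n,\ell} - \psi_n| \ \to \ 0, \qquad \ell \to \infty .
\]

\vspace*{2mm}

\noindent {\em Step 3: A diagonal sequence.} Choose integers $n(1)<n(2)<\cdots$ such that, for each $n \ge n(\ell)$, the test $\chi_{n,\ell}$ is unbiased, satisfies $\BE_0|\chi_{n,\ell} - \psi_n| \le \varepsilon_\ell + 1/\ell$, and has power at least $1-1/\ell$ on $\{\Delta \ge 3/\ell\}$. Put $\chi_n = \chi_{n,\ell}$ if $n(\ell) \le n<n(\ell+1)$, and $\chi_n = \alpha$ if $n<n(1)$. Each $\chi_n$ is unbiased and ${\cal G}$-invariant. By ${\cal G}$-invariance, $\BE_Q|\chi_n - \psi_n|$ does not depend on $Q \in {\cal N}_d$, and it tends to zero. For each $\delta>0$, the power of $\chi_n$ tends to one uniformly on $\{\Delta \ge \delta\}$.

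\vspace*{2mm}

\noindent {\em Step 4: Affine invariance and strictness.} Let $A$ be the almost surely unique affine map that sends $X_1,\ldots,X_{d+1}$ to the origin and the $d$ unit vectors. With $n' = n-d-1$, put
\[
\phi_n^\circ = \chi_{n'}\big(A(X_{d+2}),\ldots,A(X_n)\big).
\]
This test is affine invariant. Given $X_1,\ldots,X_{d+1}$, its arguments are i.i.d., and their distribution is an affine image of $P$. This image has the same value of $\Delta$ as $P$, and it is normal if and only if $P$ is. By Step 3, $\phi_n^\circ$ is unbiased and consistent against each $P \notin {\cal N}_d$. Since $\psi_{n'}$ is affine invariant, Step 3 also gives
\[
\BE_0 \big| \phi_n^\circ - \psi_{n'}(X_{d+2},\ldots,X_n) \big| \to 0 .
\]
By (\ref{condA}), we have $T_{n'}(X_{d+2},\ldots,X_n) - T_n = o_\PP(1)$ under $\PP_0$, and so $\BE_0|\phi_n^\circ - \psi_n| \to 0$.

Finally, let $\phi_n$ be the symmetrization of
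\[
\Big(1 - \frac1n\Big) \phi_n^\circ + \frac1n \big( \alpha + \min(\alpha,1-\alpha) \, V \big).
\]
Assertions a) and c) follow from the properties of $\phi_n^\circ$ and Theorem \ref{thmV}. As $\psi_n$ is symmetric, the triangle inequality gives $\BE_0|\phi_n - \psi_n| \le \BE_0|\phi_n^\circ - \psi_n| + 1/n \to 0$. Affine invariance and contiguity then yield b). \bewend

\begin{rem}
The test $\psi_n$ itself need not be consistent. The term $\|\xi\|^2/\ell$ in $q_\ell$ has a vanishing effect under $H_0$ and supplies power against distant alternatives, much as in the power enhancement principle of \cite{FLY2015}. Here it also makes the limiting power function strictly convex at the null hypothesis, which is what allows an exact correction of the bias.
\end{rem}

\section{Conclusion}\label{secconc}

Against the class of all absolutely continuous alternatives, a strictly unbiased test for normality exists if and only if $n \ge 6$, whatever the dimension. Below this threshold, each unbiased test has constant power. For $n \ge \max(6,d+4)$, strict unbiasedness can be combined with affine invariance. It can further be combined with consistency and with the local asymptotic power of the Henze--Visagie or the BHEP test.

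Three limitations should be stated. First, for $d \ge 3$ we have only shown that the smallest sample size of an {\em affine invariant} strictly unbiased test lies between $\max(6,d+2)$ and $d+4$. Second, our tests are randomized. Third, Theorem \ref{thmequiv} rests on a diagonal argument and gives no rate of convergence, so it is an existence result and not yet a practical procedure. By Remark \ref{remoutlier}, any practical unbiased test will have to give up sensitivity to a single outlier.

\section{Appendix: Technical proofs}\label{secapp}

In the first proposition, $D_a$ and $\Lambda_a$ are the operators (\ref{defops}), with the sums taken over all vector arguments of the polynomial to which they are applied.

\begin{prop}\label{propalg}
Let $g$ be a homogeneous polynomial of degree $r \ge 1$ on $(\RR^d)^5$ that is symmetric in its five arguments. Suppose that $D_ag = \Lambda_ag = 0$ for each $a \in \RR^d$, and that $\int g \dd \nu^{\otimes 5} \ge 0$ for each finitely supported signed measure $\nu$ of total mass one. Then $g=0$.
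\end{prop}

\noindent {\sc Proof.} We first pass from five arguments to four. As $\nu$ runs through all finitely supported signed measures, the moments $b_\beta = \int x^\beta \, \nu(\mathrm{d} x)$, $|\beta| \le r$, take arbitrary real values, because distinct monomials are linearly independent functions. The map $f \mapsto \int f \dd \nu^{\otimes j}$ is a bijection from the symmetric polynomials in $j$ vector arguments, of degree at most $r$ in each, onto the forms of degree $j$ in the $b_\beta$.

Let $F$ be the quintic form that corresponds to $g$. By assumption and homogeneity, $F \ge 0$ if the total mass $b_0$ is positive. As its degree is odd, $F \le 0$ if $b_0<0$. Hence $F$ vanishes on the hyperplane $b_0=0$, and $F = b_0G$ for a quartic form $G$ that is nonnegative everywhere. If $f$ is the symmetric polynomial in four arguments that corresponds to $G$, then
\[
g(x_1,\ldots,x_5) = \frac15 \sum_{j=1}^5 f(x_1,\ldots,x_{j-1},x_{j+1},\ldots,x_5).
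\]
The linear map $f \mapsto g$ defined by this formula is injective on symmetric polynomials, since it amounts to multiplication by $b_0$. It preserves homogeneous components, and it commutes with $D_a$ and $\Lambda_a$. Therefore $f$ is homogeneous of degree $r$, we have $D_af = \Lambda_af = 0$, and $\int f \dd \nu^{\otimes 4} \ge 0$ for each finitely supported signed measure $\nu$. It remains to prove that $f=0$.

Put $f_j(x_1,\ldots,x_j) = f(x_1,\ldots,x_j,0,\ldots,0)$, and let $\delta_0$ be the unit mass at the origin. For each real $\varepsilon$,
\begin{equation}\label{expand}
0 \le \int f \dd (\delta_0 + \varepsilon \nu)^{\otimes 4} = \sum_{j=1}^4 \binom{4}{j} \varepsilon^j \int f_j \dd \nu^{\otimes j}.
\end{equation}
Letting $\varepsilon \to 0$ from both sides, we see that $f_1=0$ and that $f_2$ is a positive semidefinite kernel. We claim that $f_2=0$.

Fix $a \in \RR^d$, and put $p(s_1,\ldots,s_4) = f(s_1a,\ldots,s_4a)$. This is a symmetric homogeneous polynomial of degree $r$ in four real variables. With $\partial_j = \partial/\partial s_j$, it satisfies
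\begin{equation}\label{harmonic}
\sum_{j=1}^4 \partial_j p = 0, \qquad \sum_{j=1}^4 \partial_j^2 p = 0 .
\end{equation}
The kernel $p(s,t,0,0) = \sum_{i,j=0}^r c_{ij}s^it^j$ is positive semidefinite, and hence so is the matrix $(c_{ij})$. By homogeneity, $c_{ii}=0$ unless $2i=r$. A zero diagonal entry of a positive semidefinite matrix forces its row and column to vanish. So $p(s,t,0,0)=0$ if $r$ is odd, and $p(s,t,0,0) = \lambda (st)^{r/2}$ for some $\lambda$ if $r$ is even.

If $r=2$, then $0 = \partial_1 \sum_j \partial_j p = 3\lambda$. If $r \ge 4$ is even, consider the two constants
\[
\theta = (\partial_1+\partial_2)^{r-2}(\partial_1^2+\partial_2^2)\,p, \qquad \theta' = (\partial_3+\partial_4)^{r-2}(\partial_3^2+\partial_4^2)\,p .
\]
They are equal by symmetry. As $r-2$ is even, the first equation in (\ref{harmonic}) gives $(\partial_3+\partial_4)^{r-2}p = (\partial_1+\partial_2)^{r-2}p$. The second equation then yields $\theta+\theta'=0$. Thus
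\[
0 = \theta = 2 \binom{r-2}{r/2} \big( (r/2)! \big)^2 \lambda ,
\]
and again $\lambda=0$. In all cases, $f_2(a,a) = p(1,1,0,0) = 0$. Since $a$ was arbitrary and $f_2$ is positive semidefinite, the claim follows.

Now the first term in (\ref{expand}) that can be nonzero is of order $\varepsilon^3$. So $\int f_3 \dd \nu^{\otimes 3}=0$ for each $\nu$, which means that $f_3=0$. Finally, the equations $D_af=0$ say that $f$ is invariant under a common translation of its arguments. Hence $f(x_1,\ldots,x_4) = f_3(x_1-x_4,x_2-x_4,x_3-x_4) = 0$. \bewend

\begin{prop}\label{propblock}
Let $\BE_0\|Z(X)\|^2<\infty$, and suppose that {\rm (\ref{condB})} holds. For $R_K$ and $B_K$ as in {\rm (\ref{defR})}, we have
\[
\lim_{K \to \infty} \BE_0 \big\| B_K - \BE_0[B_K \mid R_K] \big\|^2 = 0 .
\]
\end{prop}

\noindent {\sc Proof.} For centred $Z$, the map $Z \mapsto B_K - \BE_0[B_K \mid R_K]$ is a linear contraction in $L^2$. By (\ref{condB}), $Z$ is an $L^2$-limit of finite linear combinations, with coefficients in ${\cal H}$, of Hermite polynomials of degree at least three. We may thus assume that $Z$ is a real-valued Hermite polynomial of this kind. Integration by parts gives
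\[
\BE_0 \nabla Z(X) = \BE_0[Z(X)X] = 0, \qquad \BE_0[\nabla Z(X) X^\top] = \BE_0[Z(X)(XX^\top - \Id)] = 0 .
\]
We have $R_{K,j} - X_j = A_KX_j + a_K$, where $A_K = C_K^{-1} - \Id$ and $a_K = -C_K^{-1}\overline{X}_K$ are of order $O_\PP(K^{-1/2})$. Put $B_K' = K^{-1/2}\sum_{j=1}^K Z(R_{K,j})$. The finite Taylor expansion of $Z$ and the law of large numbers yield
\[
B_K' - B_K = \frac1K \sum_{j=1}^K \nabla Z(X_j)^\top \sqrt{K} \, (A_KX_j + a_K) + O_\PP(K^{-1/2}) = o_\PP(1).
\]
Let $\zeta_M(y) = \max(-M,\min(y,M))$. As $\zeta_M(B_K')$ is a function of $R_K$, the expectation in the assertion is at most
\[
2\,\BE_0\big(B_K - \zeta_M(B_K)\big)^2 + 2\,\BE_0\big(\zeta_M(B_K) - \zeta_M(B_K')\big)^2 .
\]
For fixed $M$, the second term tends to zero by bounded convergence. The first term is at most $2\sup_K \BE_0 B_K^4/M^2$, and this supremum is finite. Now let $M \to \infty$. \bewend

\vspace*{3mm}

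For the last proposition, let $\pi$ be a probability vector with $L \ge 2$ positive entries, and put $E = \{\xi \in \RR^L : \sum_l \xi_l = 0\}$. Let $(N_1,\ldots,N_L)$ be multinomial with $N$ trials and probability vector $p$, and put $\xi_N = N^{-1/2}(N_l - N\pi_l)_{l \le L}$. For $p=\pi$, the vector $\xi_N$ converges in distribution to a non-degenerate centred normal vector $G$ in $E$.

\begin{prop}\label{propmult}
Let $q$ be a positive definite quadratic form on $E$, let $\PP(q(G)>c)=\alpha$, and put $g = {\bf 1}\{q>c\}$. There are functions $g_N:E \to [0,1]$ with $\sup_E|g_N-g| \to 0$ such that, for all large $N$,
\[
\BE_\pi \, g_N(\xi_N) = \alpha \quad \text{and} \quad \BE_p \, g_N(\xi_N) \ge \alpha \ \text{ for each probability vector } p .
\]
For each $\delta>0$, we have $\BE_p \, g_N(\xi_N) \to 1$ uniformly on $\{\|p-\pi\|_1 \ge \delta\}$.
\end{prop}

\noindent {\sc Proof.} Let $f:E \to \RR$ be bounded, measurable and almost everywhere continuous. For $\theta \in E + \mathrm{i}E$, put
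\[
\beta_{N,f}(\theta) = \BE_\pi \Big[ f(\xi_N) \prod_{l=1}^L \Big( 1 + \frac{\theta_l}{\pi_l\sqrt{N}} \Big)^{N_l} \Big].
\]
This is a polynomial in $\theta$. It equals $\BE_p f(\xi_N)$ if $p = \pi + \theta/\sqrt{N}$ is a probability vector. For real $\theta$, the central limit theorem gives $\beta_{N,f}(\theta) \to \beta_f(\theta) := \BE f(G+\theta)$. From $|1+w| \le 1 + \mathrm{Re}\,w + |w|^2/2$ and $\sum_l \theta_l=0$ we obtain
\[
|\beta_{N,f}(\theta)| \le \sup|f| \cdot \exp\Big( \sum_{l=1}^L \frac{|\theta_l|^2}{2\pi_l} \Big).
\]
By Vitali's theorem, $\beta_{N,f} \to \beta_f$ locally uniformly on $E$, together with all derivatives.

Choose linear coordinates $\xi^{(1)},\ldots,\xi^{(L-1)}$ on $E$ in which $G$ is standard normal and $q(\xi) = \sum_i \lambda_i (\xi^{(i)})^2$, where each $\lambda_i$ is positive. Recall that $(G^{(i)}+\theta^{(i)})^2$ is a mixture of $\chi^2_{1+2j}$-distributions, with $j$ Poisson distributed with mean $(\theta^{(i)})^2/2$. The probability that $\sum_i \lambda_i \chi^2_{1+2j_i}$, with independent summands, exceeds $c$ is strictly increasing in each $j_i$, and it equals $\alpha$ if all $j_i$ vanish. Hence there is some $\eta>0$ such that
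\begin{equation}\label{strict}
\beta_g(\theta) - \alpha \ \ge \ \eta \Big( 1 - \exp\Big( -\frac12 \sum_{i=1}^{L-1} (\theta^{(i)})^2 \Big) \Big), \qquad \theta \in E .
\end{equation}
As $\beta_g$ is even and $\beta_g(0)=\alpha$, its gradient at $0$ vanishes, and its Hessian at $0$ is positive definite.

Let $f_0=1$ and $f_i(\xi) = \mathrm{sign}\,\xi^{(i)}$ for $1 \le i \le L-1$. The $L$ vectors $(\beta_{f_i}(0),\nabla\beta_{f_i}(0))$ are nonzero multiples of the unit vectors of $\RR^L$. For large $N$, we can therefore solve a linear system for coefficients $a_{N,i} \to 0$ such that $\widetilde{g}_N = g + \sum_i a_{N,i}f_i$ satisfies
\[
\beta_{N,\widetilde{g}_N}(0) = \alpha, \qquad \nabla\beta_{N,\widetilde{g}_N}(0) = 0 .
\]
Since $0<\alpha<1$, there are $\eta_N \to 0$ such that $g_N = \alpha + (1-\eta_N)(\widetilde{g}_N - \alpha)$ takes values in $[0,1]$. For the finitely many remaining $N$, put $g_N=g$. Then $g_N \to g$ uniformly. The function $\beta_N = \beta_{N,g_N}$ satisfies $\beta_N(0)=\alpha$ and $\nabla\beta_N(0)=0$ for large $N$, and it converges to $\beta_g$ locally uniformly with all derivatives.

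There is a fixed ball around $0$ on which the Hessian of $\beta_N$ is positive definite for all large $N$. So $\beta_N \ge \alpha$ on this ball. On each fixed compact set that excludes $0$, (\ref{strict}) gives $\beta_N>\alpha$ for all large $N$. Finally, let $\{q \le c\}$ lie in the ball of radius $R_0$. For $p = \pi + \theta/\sqrt{N}$, we have $\BE_p \xi_N = \theta$ and $\BE_p\|\xi_N - \theta\|^2 \le 1$. Chebyshev's inequality yields
\[
\BE_p \, g_N(\xi_N) \ \ge \ 1 - \frac{1}{(\|\theta\|-R_0)^2} - \sup_E|g_N-g|, \qquad \|\theta\|>R_0 .
\]
For all large $N$, this exceeds $\alpha$ outside a fixed ball. These three regions cover all probability vectors $p$. The last display also proves the final assertion. \bewend

\end{document}
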